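\documentclass[12pt]{article}
\usepackage{times,fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rect}{\mathcal{R}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}

\title{On Tractable Distributions of Nearly Maximal Complexity\\ for Sum Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposable and complete Sum Product Networks (D\&C SPNs) are generative models whose marginals can be computed exactly and efficiently. Martens and Medabalimi showed that some distribution on $n$ bits with tractable marginals requires D\&C SPNs of size $2^{\Omega(\sqrt n)}$. Later work on monotone circuits raised this to $2^{\Omega(n)}$, by a method which cannot go beyond about $2^{n/3}$. On the other side, a look-up table represents any distribution with $\bigO(2^n)$ edges and $\bigO(2^{n/2})$ nodes.

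In this work we close the gap up to a polynomial factor. For every fixed $\epsilon>0$ we give a randomized construction of a tractable distribution such that any D\&C SPN within total variation distance $1-\epsilon$ of it has $\Omega(2^n/n^3)$ edges and $\Omega(2^{n/2}/n^{3/2})$ nodes, whatever its depth. With negative weights, polynomial size and constant depth suffice to compute the same distribution exactly. We also give a deterministic construction of a tractable distribution which requires $2^{n-o(n)}$ edges and $2^{n/2-o(n)}$ nodes, even at distance $1-o(1)$. The first result yields an $n$-variate multilinear polynomial with depth-3 circuits of polynomial size and monotone complexity $2^n/\mathrm{poly}(n)$.
\end{abstract}

\section{Introduction}

A Sum Product Network (SPN) \citep{poon} describes an unnormalized density by an arithmetic circuit with non-negative weights. When the circuit is decomposable and complete (``D\&C''), one pass through it gives any marginal. A distribution with a small D\&C SPN is therefore tractable.

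The main theorem of \citet{mm} shows that the converse fails. The uniform distribution on spanning trees of the complete graph on $m$ vertices is tractable, but D\&C SPNs which compute it, or converge to it, need $2^{m/30240}$ nodes. In terms of the number $n=\binom m2$ of variables, this is $2^{\Omega(\sqrt n)}$. The strongest separations of this kind that we know of are of the form $2^{\Omega(n)}$ \citep{cdgm,cfmsy,gz}.

These results leave room for tractability to be of considerable help. Every tractable distribution might have a D\&C SPN with, say, $2^{n/2}$ edges, or might at least be roughly approximated by one. So we ask: can a tractable distribution be as hard for D\&C SPNs as an \emph{arbitrary} one?

We show that it can, up to a polynomial factor in size, and even if the SPN is only asked to reproduce $1\%$ of the probability mass. The example is a constant even power of a sum of polynomially many random parities (Theorem \ref{thm:main}). A second example, the uniform distribution on the solutions of $\bigO(\log n)$ quadratic equations, uses no randomness and loses only a factor $2^{o(n)}$ (Theorem \ref{thm:explicit}).

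In Section \ref{sec:defs} we fix our definitions. In Section \ref{sec:prior} we review earlier work, and explain why both a new distribution and a new method are needed.

In Section \ref{sec:main} we prove the main result. Its key step is a decomposition of the output of any D\&C SPN into a mixture of rectangles and a remainder with small support.

In Section \ref{sec:explicit} we give the deterministic construction, and in Section \ref{sec:monotone} we draw consequences for monotone arithmetic circuits and non-negative rank. Proofs not given in the text are in the appendix.

\section{Definitions and Notation}
\label{sec:defs}

Throughout, $x=(x_1,\dots,x_n)$ ranges over $\{0,1\}^n$, which we identify with $\F_2^n$, and $n\ge2$. For $A\subseteq[n]$ we write $x_A$ for the restriction of $x$ to $A$. For a function $g$ and a set $S$ we write $g(S)=\sum_{x\in S}g(x)$ and $\|g\|_2^2=\sum_x g(x)^2$. The complement of $S$ is $S^c$, and $\log$ has base 2.

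\subsection{Sum Product Networks}

An \emph{SPN} $\Phi$ is a directed acyclic graph with a single output node, the root. A leaf computes a non-negative constant or an arbitrary non-negative function of one variable. Any other node computes either the product of its children or a sum of its children with non-negative weights. The \emph{dependency-scope} $A_v\subseteq[n]$ of a node $v$ indexes the variables at the leaves below it. We regard the output $q_v$ of $v$ as a function on $\{0,1\}^{A_v}$.

\begin{definition}[D\&C SPN]
An SPN is \emph{decomposable} if the children of each product node have pairwise disjoint dependency-scopes, and \emph{complete} if the children of each sum node have equal dependency-scopes. A \emph{D\&C SPN} has both properties.
\end{definition}

We take the root to have dependency-scope $[n]$. This can always be arranged with at most $n+1$ additional nodes and edges. The output of the root is denoted $q_\Phi$. It is assumed not to vanish identically, and normalizing it gives the distribution $p_\Phi$.

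Following \citet{mm}, $|\Phi|$ is the number of nodes. We also use the number of edges $E(\Phi)$, which measures the cost of evaluating $\Phi$. Since $E(\Phi)\le|\Phi|^2$, a lower bound on edges gives one on nodes.

\subsection{Tractability and approximation}

A family of distributions is \emph{tractable} if the probability of any partial assignment can be computed exactly in time polynomial in $n$, from a description of polynomial length.

We measure error by the total variation distance
\[
\TV(p,p')=\frac12\sum_x|p(x)-p'(x)|=1-\sum_x\min\{p(x),p'(x)\}.
\]
If the outputs of a sequence of SPNs converge pointwise to a density of $p$, then their distance from $p$ tends to $0$. So our lower bounds also hold for the notion of approximation used by \citet{mm}.

\subsection{Rectangles and thin sets}

\begin{definition}[Thin set]
A \emph{$K$-rectangle} is a set $X\times Y\subseteq\{0,1\}^n$, where $X\subseteq\{0,1\}^A$ and $Y\subseteq\{0,1\}^{[n]\setminus A}$ for some $A\subseteq[n]$, and $|X|=|Y|=K$. A set $S$ is \emph{$(K,\delta)$-thin} if it contains at most $\delta K^2$ points of every $K$-rectangle.
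\end{definition}

There is no condition on the size of $A$. We denote by $\Rect_K$ the set of non-negative linear combinations of indicator functions of $K$-rectangles. Different rectangles in a combination may use different sets $A$.

\section{How Large Can a Separation Be?}
\label{sec:prior}

We begin with two standard upper bounds. The first is the benchmark for our results. The second shows that the spanning tree distribution cannot give a bound beyond $2^{\bigO(\sqrt n)}$.

\begin{proposition}
\label{prop:upper}
\leavevmode
\begin{enumerate}
\item Every distribution on $\{0,1\}^n$ is computed by a D\&C SPN with $\bigO(2^n)$ edges and $\bigO(2^{n/2})$ nodes.
\item The uniform distribution on spanning trees of the complete graph on $m$ vertices is computed by a D\&C SPN with $\bigO(3^m m^3)$ edges.
\end{enumerate}
\end{proposition}

Monotone lower bounds of order $2^{\Omega(\sqrt n)}$ for easy polynomials go back to \citet{valiant} and \citet{js}. \citet{cdgm} obtained $2^{\Omega(n)}$ using spanning trees of constant-degree expanders. \citet{cfmsy} obtained $2^{\Omega(n)}$ for a polynomial with small depth-3 circuits, improving on \citet{cdm}. Its coefficients are $(\sum_{\{i,j\}}x_ix_j-1)^2$, with the sum taken over the edges of an expander. \citet{loconte} had used this density against circuits with a fixed hierarchy of variable partitions, and \citet{gz} state the resulting $2^{\Omega(n)}$ bound for general D\&C SPNs.

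Like \citet{mm}, the proofs of these $2^{\Omega(n)}$ bounds write the output as a sum of non-negative products $g(x_A)h(x_{[n]\setminus A})$ with $n/3\le|A|\le2n/3$, and then count the terms. But conditioning on $\lceil n/3\rceil$ variables writes \emph{every} non-negative function as a sum of $2^{\lceil n/3\rceil}$ such products. No count of this kind can match Proposition \ref{prop:upper}, for either nodes or edges.

\citet{gs} did reach the optimal exponents for monotone circuits, namely $2^{(1-o(1))n}$ additions and $2^{(1/2-o(1))n}$ multiplications. They used polynomials whose sets of monomials contain no sumset of two large sets. Their bounds concern exact computation, and to our knowledge their examples are not known to have tractable marginals. Our method builds on their use of thin sets.

As for approximation, \citet{dcm} and \citet{lc} prove exponential lower bounds for circuits which are also \emph{deterministic}, meaning that the children of each sum have disjoint supports. Robust lower bounds for general monotone circuits have been derived from discrepancy and corruption \citep{ry,cdm,cdgm}, again by counting balanced products.

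\section{A Tractable Distribution of Nearly Maximal Complexity}
\label{sec:main}

\subsection{Constructing the distribution}

Fix $0<\epsilon\le1/2$ and set
\begin{equation}
\label{eqn:params}
\begin{gathered}
L=\lceil4/\epsilon\rceil,\qquad \tau=2\sqrt{\ln(4eL)},\qquad r=\lceil12\tau^2\rceil,\\
K=2Ln,\qquad t=K^2/L=2nK,\qquad k=\lceil\tau^2t^2\rceil .
\end{gathered}
\end{equation}
Thus $r=\bigO(\log(1/\epsilon))$ is a constant and $k=\bigO(n^4)$. We have not tried to optimize these values.

For $a\in\F_2^n$ let $\chi_a(x)=(-1)^{\langle a,x\rangle}$. Given $a_1,\dots,a_k\in\F_2^n$, define
\begin{equation}
\label{eqn:density}
F(x)=\sum_{j=1}^k\chi_{a_j}(x),\qquad d(x)=\frac{F(x)^{2r}}{\sum_{z}F(z)^{2r}} .
\end{equation}
The denominator is positive because $F(0)=k$. Expanding the power gives
\begin{equation}
\label{eqn:expand}
F^{2r}=\sum_{j_1,\dots,j_{2r}\in[k]}\chi_{a_{j_1}+\dots+a_{j_{2r}}} .
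\end{equation}
Each term is a product over $i$ of factors $(1-x_i)\pm x_i$. So if negative weights are allowed, $F^{2r}$ has a decomposable and complete circuit of constant depth with $\bigO(nk^{2r})$ edges.

Marginals are easy as well. With $x_I$ fixed, the sum of $\chi_a$ over the other variables is $2^{n-|I|}(-1)^{\langle a_I,x_I\rangle}$ if $a$ vanishes outside $I$, and is $0$ otherwise. By eqn.~\ref{eqn:expand}, the normalizer and any marginal of $d$ can thus be computed from $a_1,\dots,a_k$ in time $n^{\bigO(\log(1/\epsilon))}$.

\subsection{Main lower bound result}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for every fixed $0<\epsilon\le1/2$ and all sufficiently large $n$. Choose $a_1,\dots,a_k$ independently and uniformly from $\F_2^n$, and let $d$ be the tractable distribution of eqn.~\ref{eqn:density}. With probability at least $1-2^{-n/2}$, every D\&C SPN $\Phi$ with $\TV(d,p_\Phi)\le1-\epsilon$ satisfies
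\[
E(\Phi)\ge\epsilon^C\,\frac{2^n}{n^3}\qquad\text{and}\qquad|\Phi|\ge\epsilon^C\,\frac{2^{n/2}}{n^{3/2}} .
\]
\end{theorem}

By Proposition \ref{prop:upper}, these bounds are optimal up to factors of $\bigO(n^3)$ and $\bigO(n^{3/2})$, even among intractable distributions.

The proof has two parts. We first show that a D\&C SPN can place substantial mass on a thin set only by treating its points almost individually, at most $2K^3$ of them per edge. We then show that most of the mass of $d$ lies on a thin set, and that no small set of points carries much of it.

\subsection{Decomposing D\&C SPNs}

\begin{theorem}
\label{thm:decomp}
For every D\&C SPN $\Phi$ and every integer $K\ge2$ we can write
\[
q_\Phi=g+h,\qquad\text{where } g\in\Rect_K,\quad h\ge0,\quad|\supp h|\le2K^3E(\Phi).
\]
\end{theorem}

The contribution of a node to the output is a function of the variables inside its dependency-scope times a function of those outside. We split each factor into a part supported on at most $K$ points and a part which is a mixture of uniform distributions on $K$ points. A product of two parts of the second kind lies in $\Rect_K$. One pass up the network and one pass down reduce all other terms to products of at most three functions with small support.

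Theorem \ref{thm:decomp} can be seen as a weighted counterpart of the thin-set bound of \citet{gs}. It assumes nothing about the support of $q_\Phi$, and it accounts for all of the mass exactly once. This lets us apply it to very poor approximations, as follows.

\begin{corollary}
\label{cor:criterion}
Let $S$ be $(K,\delta)$-thin with $K\ge2$. For every distribution $p$ and every D\&C SPN $\Phi$,
\[
1-\TV(p,p_\Phi)\le p(S^c)+\delta+\|p\|_2\sqrt{2K^3E(\Phi)} .
\]
\end{corollary}

\subsection{A thin set carrying most of the mass}

We return to the parameters of eqn.~\ref{eqn:params}, and consider the set
\[
S=\{x\ne0:|F(x)|\ge\tau\sqrt k\}.
\]
The values of one random parity at distinct non-zero points are only pairwise independent. However, after adding $k$ independent parities, any signed sum of $t$ values has a Gaussian-type tail in the range we need. This is enough for a union bound over all $K$-rectangles.

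\begin{lemma}
\label{lem:thin}
With probability at least $1-2^{-n}$, the set $S$ is $(K,1/L)$-thin.
\end{lemma}

Raising $F$ to the power $2r$ moves most of the mass onto $S$, while leaving it spread over a constant fraction of the cube.

\begin{lemma}
\label{lem:moments}
For sufficiently large $n$ we have $d(S^c)\le1/L$. Moreover, with probability at least $1-k^{4r}2^{-n}$ we have $\|d\|_2^2\le144^r2^{-n}$.
\end{lemma}

For large $n$, the conclusions of both lemmas hold with probability at least $1-2^{-n/2}$. Suppose they do, and that $\TV(d,p_\Phi)\le1-\epsilon$. Corollary \ref{cor:criterion} gives
\[
\epsilon\le\frac2L+\sqrt{2K^3E(\Phi)\,144^r\,2^{-n}} .
\]
Since $2/L\le\epsilon/2$ and $K=2Ln$, it follows that
\[
E(\Phi)\ge\frac{\epsilon^2}{64L^3\,144^r}\cdot\frac{2^n}{n^3}.
\]
As $L\le5/\epsilon$ and $r=\bigO(\log(1/\epsilon))$, the first factor is at least $\epsilon^C$ for an absolute constant $C$. The bound on nodes follows from $|\Phi|\ge\sqrt{E(\Phi)}$. This proves Theorem \ref{thm:main}.

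\section{An Explicit Separating Distribution}
\label{sec:explicit}

We do not know how to find suitable vectors $a_j$ in deterministic polynomial time. In this section we construct a different distribution deterministically, and still obtain the optimal constants in both exponents.

\subsection{Constructing the distribution}

We use the explicit monotone expanders of \citet{by}.

\begin{theorem}[\citealp{by}]
\label{thm:by}
There are constants $D$ and $c_0>0$ such that, for all sufficiently large $n$, one can construct in polynomial time strictly increasing partial maps $\psi_1,\dots,\psi_D$ from $[n]$ to $[n]$ satisfying $|\bigcup_j\psi_j(I)|\ge(1+c_0)|I|$ for all $I\subseteq[n]$ with $|I|\le n/2$.
\end{theorem}

Call a matching on $[n]$ \emph{nested} if its pairs can be listed as $\{i_1,j_1\},\dots,\{i_b,j_b\}$ with
\[
i_1<\dots<i_b<j_b<\dots<j_1 .
\]
Composing the maps above and reversing the order gives the following lemma. In this section the letters $k,t,K,L$ no longer have the values of eqn.~\ref{eqn:params}.

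\begin{lemma}
\label{lem:matchings}
There is a constant $\kappa>0$ such that, for all sufficiently large $n$, one can construct in polynomial time nested matchings $M_1,\dots,M_k$ on $[n]$, with $k\le\log n$, which have the following property for some integer $t=\bigO(n/(\log n)^\kappa)$. Any two disjoint subsets of $[n]$ of size at least $t$ are joined by a pair from one of the matchings.
\end{lemma}

To each matching we attach the quadratic form $Q_\nu(x)=\sum_{\{i,j\}\in M_\nu}x_ix_j$ over $\F_2$. Let $d^*$ be the uniform distribution on
\[
S^*=\{x\in\F_2^n:Q_1(x)=\dots=Q_k(x)=0\}.
\]
Solutions of a single quadratic equation can be counted efficiently \citep{ek}, and our system has at most $n$ linear combinations. This makes $d^*$ tractable.

\begin{proposition}
\label{prop:count}
We have $|S^*|\ge2^n/n^2$. Given the matchings, the number of points of $S^*$ which extend a given partial assignment can be computed in time $\bigO(n^4)$.
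\end{proposition}

In particular, the unnormalized densities of both $d^*$ and $d$ have Boolean circuits of polynomial size. This is the property from which \citet[Section 9.1]{mm} deduce that their distribution is efficiently captured by other deep models, such as Deep Boltzmann Machines. That deduction applies here too.

\subsection{The lower bound}

\begin{theorem}
\label{thm:explicit}
There is a constant $c>0$ such that, for all sufficiently large $n$, every D\&C SPN $\Phi$ with $\TV(d^*,p_\Phi)\le1-2^{-(\log n)^c}$ satisfies
\[
E(\Phi)\ge2^{\,n-n/(\log n)^c}\qquad\text{and}\qquad|\Phi|\ge2^{\,n/2-n/(\log n)^c}.
\]
\end{theorem}

In view of Corollary \ref{cor:criterion}, our task is to show that $S^*$ is thin. Let
\[
B_\nu(u,v)=Q_\nu(u+v)+Q_\nu(u)+Q_\nu(v)
\]
be the bilinear form associated with $Q_\nu$. A large rectangle inside $S^*$ would give two large subspaces which are orthogonal under every $B_\nu$. We exclude this by looking at leading coordinates, adapting the argument by which \citet{ds} obtain dimension expanders from monotone expanders.

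\begin{lemma}
\label{lem:subspaces}
Let $U,V\subseteq\F_2^n$ be subspaces of dimension at least $t$ which are supported on disjoint sets of coordinates. Then $B_\nu(u,v)=1$ for some $\nu\in[k]$, $u\in U$ and $v\in V$.
\end{lemma}

Counting common neighbors, in the manner of \citet{kst}, extends this to rectangles which meet $S^*$ in a small fraction of their points.

\begin{lemma}
\label{lem:thin2}
For every integer $L\ge1$, the set $S^*$ is $(K,1/L)$-thin with $K=(2L)^{t+1}$.
\end{lemma}

Now take $c=\kappa/3$, $\epsilon=2^{-(\log n)^c}$ and $L=\lceil2/\epsilon\rceil$. Then $\log K=\bigO(n/(\log n)^{2c})$. The distribution $d^*$ is supported on $S^*$, and $\|d^*\|_2^2=1/|S^*|\le n^22^{-n}$. So if $\TV(d^*,p_\Phi)\le1-\epsilon$, Corollary \ref{cor:criterion} gives
\[
E(\Phi)\ge\frac{\epsilon^2\,2^n}{8K^3n^2}=2^{\,n-\bigO(n/(\log n)^{2c})}.
\]
Together with $|\Phi|\ge\sqrt{E(\Phi)}$, this proves Theorem \ref{thm:explicit}.

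\section{Monotone vs General Circuits}
\label{sec:monotone}

A \emph{monotone arithmetic circuit} has formal variables and non-negative constants at its leaves, and uses products and non-negatively weighted sums with no further restriction. A \emph{$\Sigma\Pi\Sigma$ circuit} is a sum of products of affine forms, with coefficients of either sign. Here we measure both by their number of edges. The \emph{non-negative rank} of a matrix is the least number of non-negative rank-one matrices which sum to it.

\begin{corollary}
\label{cor:monotone}
\leavevmode
\begin{enumerate}
\item There are multilinear polynomials in $n$ variables, with non-negative integer coefficients, which have $\Sigma\Pi\Sigma$ circuits of size $n^{\bigO(1)}$ and require monotone circuits of size $\Omega(2^n/n^4)$.
\item For every fixed $\Delta\ge2$ there are multilinear polynomials of degree $\Delta$ in $N$ variables, with non-negative integer coefficients, which have $\Sigma\Pi\Sigma$ circuits of size $N(\log N)^{\bigO(1)}$ and require monotone circuits of size $\Omega(N^\Delta/\log^4N)$.
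\item There are non-negative $N\times N$ matrices of rank $(\log N)^{\bigO(1)}$ and non-negative rank $\Omega(N/\log^3N)$.
\end{enumerate}
\end{corollary}

Part 1 is optimal up to a polynomial factor, since there are only $2^n$ multilinear monomials. Part 2 follows from it by the grouping argument of \citet{cfmsy}. They proved a bound of $(N/\Delta)^{\Omega(\Delta)}$ and asked whether $\Omega(\binom N\Delta)$ is possible. Part 2 attains this up to a polylogarithmic factor. Part 3 may be compared with the matrices of \citet{ksz}, which have rank $N^{o(1)}$ and non-negative rank $N^{1-o(1)}$. Unlike these earlier examples, ours are obtained by a random choice.

\section{Discussion and future directions}

In the worst case, knowing that a distribution has efficiently computable marginals saves a D\&C SPN no more than a polynomial factor over a look-up table. Tolerating a large constant error does not change this, whereas allowing negative weights brings the size of our main example down to a polynomial. Several questions remain:
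\begin{itemize}
\item Can the vectors in Theorem \ref{thm:main} be chosen deterministically? We do not know whether the explicit distribution $d^*$ has small D\&C circuits with negative weights.
\item The time needed for marginals of $d$ is $n^{\bigO(\log(1/\epsilon))}$. Is there an equally hard distribution for which it is polynomial in $n/\epsilon$?
\item How much of the remaining factor $n^3$ is necessary?
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:prior}}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
1. Split $[n]$ into sets $A$ and $B$ of size at most $\lceil n/2\rceil$. By extending prefixes one variable at a time, we compute all the indicators $[x_A=u]$ and $[x_B=v]$ with $\bigO(2^{n/2})$ nodes and edges. The expression
\[
p(x)=\sum_u[x_A=u]\Big(\sum_v p(u,v)\,[x_B=v]\Big)
\]
is decomposable and complete, and adds $\bigO(2^{n/2})$ nodes and $\bigO(2^n)$ edges.

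2. For a non-empty vertex set $W$, let $T_W$ be the indicator that the chosen edges inside $W$ form a spanning tree of $W$. It is a function of the edge variables inside $W$, and equals $1$ if $|W|=1$. Otherwise let $a,b$ be the two smallest vertices of $W$. In a spanning tree, the path from $a$ to $b$ has a unique first edge $\{a,u\}$. Deleting it splits $W$ into $W_1\ni a$ and $W_2\ni b,u$. Hence
\[
T_W=\sum_{W_1,W_2,u}T_{W_1}T_{W_2}\,x_{\{a,u\}}\prod_f(1-x_f),
\]
where $f$ runs over the other edges between $W_1$ and $W_2$. Each term involves every edge variable inside $W$ in exactly one factor, so the recursion is decomposable and complete. Over all $W$ there are at most $3^mm$ terms, each with $\bigO(m^2)$ factors.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

Fix $K\ge2$. Call a non-negative function on $\{0,1\}^A$ \emph{sparse} if its support has at most $K$ points. Call it \emph{spread} if it is a non-negative combination of indicators of $K$-element subsets of $\{0,1\}^A$. The zero function is both, and non-negative combinations of spread functions are spread.

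\begin{lemma}
\label{lem:split}
\leavevmode
\begin{enumerate}
\item Every non-negative function $g$ on $\{0,1\}^A$ is the sum of a sparse function and a spread function, both supported within $\supp g$.
\item If $g$ is spread on $\{0,1\}^A$, $h$ is non-negative on $\{0,1\}^B$, and $A\cap B=\varnothing$, then $gh$ is spread on $\{0,1\}^{A\cup B}$.
\item If $g$ is spread on $\{0,1\}^A$ and $h$ is spread on $\{0,1\}^{[n]\setminus A}$, then $gh\in\Rect_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, as long as the support has more than $K$ points, choose $K$ of them and subtract their indicator times the smallest value among them. Each step preserves non-negativity and shrinks the support. For Part 2, write $h$ as a non-negative combination of indicators of single points and expand. For Part 3, expand both factors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decomp}]
Replace each product node with $\ell\ge2$ children by $\ell-1$ binary product nodes, and regard a product node with one child as a sum node. This preserves the output and the D\&C conditions. Let $m_v$ be the number of children of $v$ if $v$ is a sum node, $1$ if it is a product node, and $0$ if it is a leaf. Then $\sum_vm_v\le E(\Phi)$, where $E(\Phi)$ refers to the original network.

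\emph{Upward pass.} For each node $v$ we define functions $\alpha_v,\beta_v,\gamma_v$ on $\{0,1\}^{A_v}$ such that
\[
q_v=\alpha_v+\beta_v,\qquad\alpha_v\text{ is sparse},\qquad\beta_v,\gamma_v\text{ are spread},\qquad|\supp\gamma_v|\le K^2m_v .
\]
At a leaf the domain has at most two points, so we take $\alpha_v=q_v$ and $\beta_v=\gamma_v=0$.

At a sum node $q_v=\sum_uw_uq_u$, all children have dependency-scope $A_v$. The function $\sum_uw_u\alpha_u$ is therefore supported on at most $Km_v$ points. Split it as $\alpha_v+\gamma_v$ by Part 1 of Lemma \ref{lem:split}, and put
\begin{equation}
\label{eqn:sum}
\beta_v=\gamma_v+\sum_uw_u\beta_u .
\end{equation}

At a product node $q_v=q_uq_{u'}$, the function $\alpha_u\alpha_{u'}$ is supported on at most $K^2$ points. Split it as $\alpha_v+\gamma_v$ in the same way, and put
\begin{equation}
\label{eqn:prod}
\beta_v=\gamma_v+\alpha_{u'}\beta_u+\alpha_u\beta_{u'}+\beta_u\beta_{u'} .
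\end{equation}
This is spread by decomposability and Part 2 of the lemma. In both cases $q_v=\alpha_v+\beta_v$.

\emph{Downward pass.} We now process the nodes one at a time, with every node coming before its children. We maintain an identity
\begin{equation}
\label{eqn:invariant}
q_\Phi=g+h+\sum_{v\text{ unprocessed}}o_v\,\beta_v ,
\end{equation}
in which $g\in\Rect_K$, $h\ge0$, and each $o_v$ is a non-negative function on $\{0,1\}^{[n]\setminus A_v}$. Initially $g=0$, $h=\alpha_{\mathrm{root}}$, $o_{\mathrm{root}}=1$, and all other $o_v$ are zero.

If $v$ is a leaf then $\beta_v=0$ and there is nothing to do. Otherwise, split $o_v=o'+o''$ with $o'$ sparse and $o''$ spread. By Part 3 of the lemma $o''\beta_v\in\Rect_K$, and we add it to $g$. We expand $o'\beta_v$ by eqn.~\ref{eqn:sum} or eqn.~\ref{eqn:prod}, and distribute the terms as follows.
\begin{itemize}
\item The term $o'\gamma_v$ is added to $h$. Its support has at most $K^3m_v$ points.
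\item If $v$ is a sum node, we add $w_uo'$ to $o_u$ for each child $u$. This has the correct domain because $A_u=A_v$.
\item If $v$ is a product node, we add $o'\alpha_{u'}$ to $o_u$ and $o'\alpha_u$ to $o_{u'}$. These have the correct domains because $A_v$ is the disjoint union of $A_u$ and $A_{u'}$. The remaining term is $(o'\beta_u)\beta_{u'}$. Its first factor is spread on $\{0,1\}^{[n]\setminus A_{u'}}$ by Part 2, so the term lies in $\Rect_K$ by Part 3. We add it to $g$.
\end{itemize}
The children of $v$ are still unprocessed, so eqn.~\ref{eqn:invariant} is preserved. Each node is processed once. At the end we have $q_\Phi=g+h$ and
\[
|\supp h|\le K+K^3\sum_vm_v\le2K^3E(\Phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
Dividing the decomposition of Theorem \ref{thm:decomp} by the normalizing constant, write $p_\Phi=g+h$, and let $T=\supp h$. The total mass of $g$ is at most $1$. Each rectangle in $g$ has at most a fraction $\delta$ of its mass in $S$, so $g(S)\le\delta$. Outside $T$ we have $p_\Phi=g$. Therefore
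\[
\sum_x\min\{p(x),p_\Phi(x)\}\le p(S^c)+p_\Phi(S\setminus T)+p(T)\le p(S^c)+\delta+\|p\|_2\sqrt{|T|},
\]
where the last step uses the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Fix distinct non-zero points $z_1,\dots,z_t$ and signs $\sigma_1,\dots,\sigma_t\in\{\pm1\}$. Let $W_j=\sum_i\sigma_i\chi_{a_j}(z_i)$, so that $\sum_i\sigma_iF(z_i)=\sum_jW_j$. The $W_j$ are independent. For uniform $a$ and any $z\neq0$ we have $\Ex\chi_a(z)=0$, and also $\chi_a(z)\chi_a(z')=\chi_a(z+z')$. Hence
\[
\Ex W_j=0,\qquad\Ex W_j^2=t,\qquad|W_j|\le t .
\]
Put $\lambda=\tau/(2\sqrt k)$. Our choice of $k$ gives $\lambda t\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\Ex e^{\lambda W_j}\le e^{\lambda^2t}$. By Markov's inequality,
\begin{equation}
\label{eqn:tail}
\Pr\Big[\sum_i\sigma_iF(z_i)\ge t\tau\sqrt k\Big]\le\exp\big(k\lambda^2t-\lambda t\tau\sqrt k\big)=e^{-t\tau^2/4}=(4eL)^{-t}.
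\end{equation}

If $S$ is not $(K,1/L)$-thin, some $K$-rectangle contains $t=K^2/L$ distinct points of $S$. These points are non-zero, and the event in eqn.~\ref{eqn:tail} occurs for them when $\sigma_i$ is the sign of $F(z_i)$.

There are $2^n$ choices of $A$, and for each at most $2^{|A|K}2^{(n-|A|)K}=2^{nK}$ rectangles. Within one rectangle, the number of ways to choose the points and their signs is $2^t\binom{K^2}{t}\le(2eL)^t$. Since $t=2nK$, the probability that $S$ is not thin is at most
\[
2^{n+nK}(2eL)^t(4eL)^{-t}=2^{n-nK}\le2^{-n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $\mu_\ell=2^{-n}\sum_xF(x)^\ell$, so that $d=F^{2r}/(2^n\mu_{2r})$. By orthogonality of characters, $\mu_\ell$ is the number of tuples $(j_1,\dots,j_\ell)\in[k]^\ell$ with $a_{j_1}+\dots+a_{j_\ell}=0$.

For $\ell=2r$, this count includes every tuple whose first $r$ indices are distinct and whose last $r$ indices are a permutation of them. For large $n$ we have $k\ge2r$, and so
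\[
\mu_{2r}\ge r!\,(k/2)^r\ge\Big(\frac{rk}{2e}\Big)^r\ge(rk/6)^r .
\]
A point outside $S$ either is $0$, where $F=k$, or satisfies $F^2<\tau^2k$. Using $r\ge12\tau^2\ge6$ we obtain
\[
d(S^c)\le\frac{(\tau^2k)^r+2^{-n}k^{2r}}{(rk/6)^r}\le2^{-r}+2^{-n}k^r .
\]
The first term is at most $1/(2L)$ because $r\ge48\ln(4eL)$. The second is at most $1/(2L)$ for large $n$, because $k^r$ is polynomial in $n$. This proves the first claim.

There are at most $k^{4r}$ non-empty sets $J\subseteq[k]$ of size at most $4r$, and each has $\sum_{j\in J}a_j=0$ with probability $2^{-n}$. So with probability at least $1-k^{4r}2^{-n}$, none of these sums vanishes. In that case every tuple counted by $\mu_{4r}$ contains each index an even number of times, and its positions can be paired so that paired indices agree. The number of pairings is $1\cdot3\cdots(4r-1)$, which is at most $(2r)^{2r}$ by the AM--GM inequality. Thus $\mu_{4r}\le(2rk)^{2r}$, and
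\[
\|d\|_2^2=\frac{\mu_{4r}}{2^n\mu_{2r}^2}\le\frac{(2rk)^{2r}}{2^n(rk/6)^{2r}}=144^r2^{-n}.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:explicit}}

\begin{proof}[Proof of Lemma \ref{lem:matchings}]
Add the identity to the maps of Theorem \ref{thm:by}, and let $\Psi_\ell$ be the list of all $(D+1)^\ell$ compositions of $\ell$ of them. These are strictly increasing partial maps. Write $\Psi_\ell(I)$ for the union of the images of $I$ under them.

Take the largest $\ell$ with $2(D+1)^{2\ell}\le\log n$, and set $t=\lceil n/(1+c_0)^\ell\rceil$. Then $t=\bigO(n/(\log n)^\kappa)$ with $\kappa=\log(1+c_0)/(2\log(D+1))$.

If $|I|\ge t$ then $|\Psi_\ell(I)|>n/2$. Otherwise all the sets $I\subseteq\Psi_1(I)\subseteq\dots\subseteq\Psi_\ell(I)$ would have size at most $n/2$, and expansion would give $|\Psi_\ell(I)|\ge(1+c_0)^\ell t\ge n$, a contradiction.

Let $\rho(i)=n+1-i$. For $\phi,\phi'\in\Psi_\ell$, the partial map $\theta=\rho\circ(\phi')^{-1}\circ\phi$ is strictly decreasing. Hence the pairs $\{i,\theta(i)\}$ with $i<\theta(i)$ form a nested matching, and so do the pairs with $i>\theta(i)$. Our list consists of these $k=2(D+1)^{2\ell}\le\log n$ matchings.

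Let $I$ and $J$ be disjoint sets of size at least $t$. The sets $\Psi_\ell(I)$ and $\Psi_\ell(\rho(J))$ each have more than $n/2$ elements, so they intersect. Thus $\phi(i)=\phi'(\rho(j))$ for some $i\in I$, $j\in J$ and $\phi,\phi'\in\Psi_\ell$. This says that $j=\theta(i)$. Since $i\ne j$, the pair $\{i,j\}$ belongs to one of the two matchings defined by $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
The indicator of $S^*$ is the polynomial $\prod_\nu(1+Q_\nu)$ over $\F_2$. It has degree at most $2k$ and is non-zero at the origin. By the minimum distance of Reed--Muller codes, it is non-zero on at least $2^{n-2k}\ge2^n/n^2$ points.

With $x_I$ fixed, the number of extensions in $S^*$ equals
\[
2^{-k}\sum_{\lambda\in\F_2^k}\ \sum_{x_{[n]\setminus I}}(-1)^{\sum_\nu\lambda_\nu Q_\nu(x)} .
\]
As $2^k\le n$, it suffices to evaluate $\sum_z(-1)^{R(z)}$ in time $\bigO(n^3)$ for a multilinear polynomial $R$ of degree at most 2 in $b\le n$ variables.

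If $R$ is constant the sum is $(-1)^R2^b$, and if $R$ is affine but not constant it is $0$. Otherwise $R$ contains a monomial, say $z_1z_2$, and
\[
R=z_1z_2+z_1\ell_1+z_2\ell_2+R'=(z_1+\ell_2)(z_2+\ell_1)+\ell_1\ell_2+R',
\]
where $\ell_1,\ell_2$ are affine and $R'$ has degree at most 2 in the other variables. Summing over $z_1,z_2$ gives $2(-1)^{\ell_1\ell_2+R'}$. After reducing by $z_i^2=z_i$, we have removed two variables in time $\bigO(n^2)$, and we repeat.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subspaces}]
The \emph{leading index} of a non-zero vector is the largest index at which it is non-zero. By Gaussian elimination, the number of distinct leading indices in a subspace equals its dimension. So the sets of leading indices of $U$ and $V$ have size at least $t$, and they are disjoint by hypothesis. By Lemma \ref{lem:matchings}, there are $u\in U$ and $v\in V$ whose leading indices $i$ and $j$ form a pair of some $M_\nu$.

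Let $\pi$ send each index covered by $M_\nu$ to its partner. Since $M_\nu$ is nested, $\pi$ is strictly decreasing on its domain. We have
\[
B_\nu(u,v)=\sum_{b\text{ covered by }M_\nu}u_b\,v_{\pi(b)} .
\]
A non-zero term requires $b\le i$ and $\pi(b)\le j=\pi(i)$. The second condition forces $b\ge i$. So the only non-zero term is $u_iv_j=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin2}]
Let $X\times Y$ be a $K$-rectangle, and let $\eta$ be the fraction of its points which lie in $S^*$. Pad the elements of $X$ and $Y$ with zeros, so that they are vectors of $\F_2^n$ supported on disjoint sets of coordinates, and the points of the rectangle are the sums $u+v$.

Choose $u_0,\dots,u_t\in X$ and $v\in Y$ independently and uniformly. Let $\mathcal E$ be the event that $u_i+v\in S^*$ for all $i$. Conditioning on $v$ and applying Jensen's inequality gives $\Pr[\mathcal E]\ge\eta^{t+1}$.

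The affine span of $u_0,\dots,u_{i-1}$ has at most $2^{i-1}$ points. So $u_0,\dots,u_t$ are affinely dependent with probability at most $\sum_{i=1}^t2^{i-1}/K\le2^t/K$.

Now fix affinely independent $u_0,\dots,u_t$, and let $Y'$ be the set of $v\in Y$ for which $\mathcal E$ holds. For $v,v'\in Y'$ and all $i$ and $\nu$,
\[
B_\nu(u_i+u_0,v+v')=Q_\nu(u_i+v)+Q_\nu(u_i+v')+Q_\nu(u_0+v)+Q_\nu(u_0+v')=0 .
\]
The vectors $u_i+u_0$ span a subspace of dimension $t$. By bilinearity and Lemma \ref{lem:subspaces}, the vectors $v+v'$ must span a subspace of dimension less than $t$. Since $Y'$ lies in a coset of this subspace, $|Y'|\le2^t$.

Combining the two cases gives $\eta^{t+1}\le\Pr[\mathcal E]\le2^{t+1}/K=L^{-(t+1)}$, and so $\eta\le1/L$.
\end{proof}

\section{Proofs for Section \ref{sec:monotone}}

\begin{proof}[Proof of Corollary \ref{cor:monotone}]
Take $\epsilon=1/2$, and fix $F$ for which the conclusion of Theorem \ref{thm:main} holds. By eqn.~\ref{eqn:expand}, $F^{2r}$ is a sum of $n^{\bigO(1)}$ characters.

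1. Let
\[
P(y)=\sum_xF(x)^{2r}\prod_{i:\,x_i=1}y_i .
\]
Each character contributes a product of the form $\prod_i(1\pm y_i)$ to $P$, which gives the upper bound.

For the lower bound we convert a monotone circuit for $P$ with $s$ edges into a D\&C SPN, by a standard padding step \citep[cf.][]{mm,bzv}. Delete edges of weight zero, nodes computing zero, and then nodes with no path to the root. Let $A_v$ index the variables below a node $v$. As nothing cancels, each of these variables occurs in a monomial of $v$, and each monomial of $v$ divides a monomial of $P$. Since $P$ is multilinear, the children $u$ of any product node have disjoint sets $A_u$.

Replace each leaf $y_i$ by the function $x_i$. On each edge from a node $u$ to a sum node $v$, insert a product with the factors $1-x_i$ for $i\in A_v\setminus A_u$. Pad the root to dependency-scope $[n]$ in the same way. The result is a D\&C SPN with $\bigO(ns)$ edges. By induction, the value of each original node $v$ at $x_{A_v}$ is the coefficient of $\prod_{i\in A_v:\,x_i=1}y_i$ in the polynomial it computed before. So the SPN computes $F^{2r}$, and Theorem \ref{thm:main} gives $s=\Omega(2^n/n^4)$.

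2. By adding unused variables, it suffices to treat $N=\Delta2^b$. Let $n=\Delta b$, and divide $x$ into blocks $x^{(1)},\dots,x^{(\Delta)}$ of $b$ bits. Introduce a variable $z_{i,u}$ for each $i\in[\Delta]$ and $u\in\{0,1\}^b$, and let
\[
P'(z)=\sum_xF(x)^{2r}\prod_{i=1}^\Delta z_{i,x^{(i)}} .
\]
Each character factorizes over the blocks, so it contributes a product of $\Delta$ linear forms with $2^b$ terms each. This gives size $N(\log N)^{\bigO(1)}$.

Substituting for $z_{i,u}$ the product of those $y$-variables in block $i$ which are selected by $u$ turns $P'$ into $P$. The substitution is monotone and costs $\bigO(N\log N)$ edges. By Part 1, a monotone circuit for $P'$ has size $\Omega(2^n/n^4)-\bigO(N\log N)$. This is $\Omega(N^\Delta/\log^4N)$, because $2^n=(N/\Delta)^\Delta$ and $\Delta\ge2$.

3. By adding zero rows and columns, it suffices to treat $N=2^{n/2}$ with $n$ even. Arrange the values of $F^{2r}$ in a matrix indexed by the two halves of $x$. Each character gives a matrix of rank one, so the rank is $(\log N)^{\bigO(1)}$. Suppose the matrix is a sum of $R$ non-negative rank-one matrices. Using the indicator nodes from the proof of Proposition \ref{prop:upper}, each of these is a product of two sum nodes with $N$ children each. This gives a D\&C SPN for $F^{2r}$ with $\bigO(RN)$ edges, and Theorem \ref{thm:main} implies $R=\Omega(N/\log^3N)$.
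\end{proof}

\end{document}
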